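\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\ZCP}{D_{\mathrm{ZCP}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}

\title{How Much Better than KL?\\ Sharp Limits for Log-Concave Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a bounded loss, an i.i.d.\ sample of size $n$, and a parameter drawn from a
data-dependent posterior. The classical PAC-Bayes bound on the generalization gap has
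leading term $\sqrt{\KL/(2n)}$. Kuzborskij et al.\ (2024) replaced $\sqrt{\KL}$ by the ZCP
divergence, which can be arbitrarily smaller, and asked how much further one can go.

We answer this question for log-concave posteriors. With a Gaussian prior, the classical
bound is optimal at \emph{every} such posterior, in every dimension, up to a universal
constant and its $\ln n$ term. The largest factor by which any divergence can improve the
leading term is exactly $c_\star\approx1.5748$. For priors with condition number $\kappa$
this factor is $\Theta(\kappa^{1/4})$. The proofs rest on dimension-free tail and moment
inequalities for the log-likelihood ratio of a log-concave measure. These also give a
dimension-free reverse Pinsker inequality for log-concave measures, where earlier versions
lost a factor $d\ln d$.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ observations in $\mathcal X$, and let
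$f:\Theta\times\mathcal X\to[0,1]$ be a measurable loss. A learner fixes a prior $Q$ on
$\Theta$, looks at the data, and returns a posterior $P$. We are interested in
\[
 \gap(P)=\int\Delta_n(\theta)\dd P(\theta),\qquad
 \Delta_n(\theta)=\frac1n\sum_{i=1}^n\big(f(\theta,X_i)-\E f(\theta,X_1)\big).
\]
The bound of \citet{mcallester}, in the form due to \citet{maurer}, says that for $n\ge8$,
with probability at least $1-\delta$, all posteriors satisfy
\begin{equation}\label{eq:classical}
 \gap(P)\le\sqrt{\frac{\KL(P,Q)+\ln(2\sqrt n/\delta)}{2n}} .
\end{equation}
\citet{kjwjo} showed that, up to constants and logarithmic terms, $\sqrt{\KL}$ can be
replaced by a divergence adapted from \citet{zcp},
\[
 \ZCP(P,Q;\eta)=\int|r-1|\sqrt{\ln\big(1+\eta^2(r-1)^2\big)}\dd Q,
 \qquad r=\frac{\mathrm dP}{\mathrm dQ},
\]
with $\eta=\sqrt{2n}/\delta$. They gave examples with an unbounded advantage over KL, and
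asked whether further improvements, or optimality results, are possible.

The posteriors in their examples are discrete distributions or Gaussian mixtures. Much of
PAC-Bayes practice uses a Gaussian prior and a \emph{log-concave} posterior. This class
contains Gaussians with arbitrary covariance, Gibbs posteriors of convex surrogate losses,
Gaussians restricted to convex version spaces, and uniform distributions on convex bodies.
Can the ZCP divergence, or any successor to it, beat KL there?

A worst-case lower bound does not decide this, since it only exhibits \emph{some} posterior
at which KL is tight. What matters is the law of $\iota=\ln r$ under the given $P$. The
classical bound pays $\sqrt{\E_P\iota}$, whereas the ZCP bound pays roughly
$\E_P\sqrt{\iota_+}$. A large advantage therefore requires most of $\E_P\iota$ to come from
a rare event. For a Gaussian posterior, $\iota$ is a quadratic polynomial, and known
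inequalities for polynomials exclude this. For a general log-concave posterior, $\iota$ is
the difference of a quadratic and an arbitrary convex function. Each of the two can fluctuate
by order $\sqrt d$, so estimating them separately gives nothing dimension-free.

\paragraph{Our contributions}
The first result is a lower bound at each individual posterior (Theorem~\ref{thm:lower}).
Let $Q$ be standard Gaussian, and let $B$ be any PAC-Bayes bound that does not charge for
coordinates left at their prior. Even if $B$ is only required to hold for log-concave
posteriors, every such posterior satisfies
\[
 B(P)\ge c\,\min\bigg\{1,\sqrt{\frac{\KL(P,Q)+\ln(1/\delta)}{n}}\bigg\}.
\]

The second result determines the remaining room for divergence-based bounds
(Theorem~\ref{thm:gain}). When $1\ll\KL\ll n$, the largest possible improvement of
$\sqrt{\KL/(2n)}$ at a log-concave posterior with a Gaussian prior is
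\begin{equation}\label{eq:cstar}
 c_\star=\max_{a\ge0}\frac{\sqrt{1+(1-a)^2}}{a-1+2e^{-a}}\approx1.5748 .
\end{equation}
Log-concavity of the prior is not enough for such a conclusion. With condition number
$\kappa$, the largest improvement has order exactly $\kappa^{1/4}$.

Both results come from inequalities for $\iota$ that hold in every dimension
(Theorems~\ref{thm:tail} and~\ref{thm:moment}). For log-concave $P$ and Gaussian $Q$ they
imply
\[
 \ZCP(P,Q;1)\asymp\min\big\{\KL,\sqrt{\KL}\big\}
 \qquad\text{and}\qquad
 \KL\le C\big(e^{2D_{1/2}}-1\big),
\]
where $D_{1/2}$ is the R\'enyi divergence of order $1/2$. No isotropy or smoothness of $P$
is assumed.

\section{Additional related work}

\paragraph{Other divergences and lower bounds}
Generalization bounds in terms of the information density appear in \citet{hd}, and the
Orlicz-type change of measure in \citet{cr}. \citet{negrea} introduced root-logarithmic
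regularizers in online learning and proved lower bounds on quantile regret. These correspond
to posteriors whose likelihood ratio takes a single nonzero value. \citet{lilong} prove lower
bounds on the selection penalty for certificates over discrete families, and \citet{lm} show
that a large KL divergence is unavoidable when learning thresholds. These results do not say
whether a smaller divergence can replace KL at a given log-concave posterior.

\paragraph{Comparing divergences under convexity}
For isotropic log-concave $P$ and standard Gaussian $Q$ on $\R^d$, \citet[Proposition~7]{mm}
give $\KL\le C\max\{\ln^2(d/\TV),\,d\ln(d+1)\}\,\TV$. \citet{mp} corrected a step of that
proof and extended the comparison to convex measures, again with dimensional factors.
Corollary~\ref{cor:compare} gives $\KL\le C\,\TV$ whenever $\TV\le1/2$, and even allows the
squared Hellinger distance in place of $\TV$. \citet{jpw} proved a KL--Hellinger comparison
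for a different class, Gaussian location mixtures.

\paragraph{Localization}
We reduce to one dimension by the method of \citet{ls}, in the form of \citet{fg}. It was
applied to polynomials by \citet{cw} and \citet{nsv}, and to the log-density of a log-concave
measure by \citet{bm}. Our argument builds on both uses. The additional observation is that,
after localization, the log-density differs from an affine function by at most one on
average. The affine part can then be merged with the potential of the prior.

\section{Definitions and preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive universal constants that may change from line to line, and
$x_\pm=\max\{\pm x,0\}$. For $P\ll Q$ we write
\[
 \iota=\ln\frac{\mathrm dP}{\mathrm dQ},\qquad
 K=\KL(P,Q)=\E_P\iota,\qquad
 R=R(P,Q)=\E_P\sqrt{\iota_+},
\]
and $D_{1/2}=-2\ln\E_Pe^{-\iota/2}$. Since $\E_Pe^{-\iota}\le1$,
\begin{equation}\label{eq:left}
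 P(\iota\le-t)\le e^{-t}\quad(t\ge0),\qquad \E_P\iota_-\le1 .
\end{equation}

A \emph{log-concave posterior} is a distribution on $\R^d$ with a log-concave density. A
prior with density $e^{-F}$ has \emph{condition number at most $\kappa$} if, for some
positive definite $A$, both $F(\theta)-\theta^\top A\theta$ and
$\kappa\,\theta^\top A\theta-F(\theta)$ are convex. The case $\kappa=1$ is the Gaussian
case. For such pairs $\iota$ is $P$-integrable. The standard Gaussian measure on $\R^d$ is
$\gamma_d$.

A bound $B_n(P,Q)\in[0,\infty]$ may depend on $n$ and $\delta$, but not on the loss or the
data. It is \emph{valid} if for every prior, loss and data distribution there is an event of
probability at least $1-\delta$ on which $\gap(P)\le B_n(P,Q)$ for all $P\ll Q$. It is a
\emph{divergence bound} if it is defined on all standard Borel spaces and satisfies
$B_n(PT,QT)\le B_n(P,Q)$ for every Markov kernel $T$. This covers every nondecreasing
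function of any collection of $f$-divergences and R\'enyi divergences.

\subsection{Localization and one-dimensional inequalities}

\begin{theorem}[\citealp{fg}]\label{thm:fg}
Let $\mathcal C\subset\R^d$ be compact and convex, and let $h_1,h_2$ be bounded upper
semicontinuous functions on $\mathcal C$. Consider the log-concave probability measures $\nu$
on $\mathcal C$, possibly of lower dimension, with $\int h_1\dd\nu\ge0$. If there are any, the
maximum of $\int h_2\dd\nu$ among them is attained at a point mass or at a measure with a
log-affine density on a segment.
\end{theorem}

We also use three facts about real random variables.
\begin{itemize}
\item[(F1)] If $Y\ge0$ and $y\mapsto\PP(Y>y)$ is log-concave with $\PP(Y>0)=1$, then
$\E Y^2\le2(\E Y)^2$ \citep{bmp}. A log-concave density has a log-concave tail function.
\item[(F2)] If $X$ is log-concave, then $\|X\|_2\le c_\star\|X\|_1$. Indeed,
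\citet[Theorem~1.3]{murawski} shows that the ratio is maximized by $\mathcal E-a$ for some
$a\in\R$, where $\mathcal E$ is standard exponential. For $a\ge0$ the ratio is the expression
in \eqref{eq:cstar}. For $a<0$ it is at most $\sqrt2<c_\star$.
\item[(F3)] If $X$ is log-concave with a density and $G\ne0$ is a polynomial of degree at
most two, then $\PP(|G(X)|\le t\|G(X)\|_2)\le C\sqrt t$ for all $t>0$ \citep[Theorem~8]{cw}.
In particular, $\|G(X)\|_2\le C\|G(X)\|_1$.
\end{itemize}

\section{The ZCP divergence of a log-concave posterior}\label{sec:div}

The first inequality says that if $\iota$ has some mass in a window, then it has little mass
far above that window. It is proved in Section~\ref{sec:proof}.

\begin{theorem}[Tail inequality]\label{thm:tail}
Let $P$ be log-concave and $Q$ Gaussian on $\R^d$. Let $a\in\R$, $t>s\ge1$, and
$\alpha=P(|\iota-a|\le s)$. Then
\[
 P(\iota\ge a+t)\le6\,(1-\alpha)\exp\big(-c\,\alpha\sqrt{t/s}\big).
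\]
\end{theorem}

Integrating over $t$ gives
\begin{equation}\label{eq:integrated}
 \E_P(\iota-a-s)_+\le Cs\,(1-\alpha)/\alpha^2 .
\end{equation}
Hence $K\le a+Cs/\alpha^2$, which is an anti-concentration inequality:
\begin{equation}\label{eq:anti}
 P(|\iota-a|\le s)\le C\sqrt{s/K}\qquad\text{for all } a\le K/2,\ s\ge1 .
\end{equation}
The second inequality reverses Jensen's inequality $R\le\sqrt{K+1}$. It is proved in
Appendix~\ref{app:moment}.

\begin{theorem}[Moment inequality]\label{thm:moment}
Let $P$ be log-concave on $\R^d$.
\begin{itemize}
\item[(a)] If $Q$ is Gaussian, then $\sqrt K\le c_\star R+C$.
\item[(b)] If $Q$ has condition number at most $\kappa$, then $\sqrt K\le C\kappa^{1/4}(R+1)$.
\end{itemize}
\end{theorem}

The following consequences are derived in Appendix~\ref{app:other}.

\begin{corollary}\label{cor:compare}
If $P$ is log-concave and $Q$ is Gaussian, then
\[
 K\le C\big(e^{2D_{1/2}}-1\big),\qquad
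 c\min\{K,\sqrt K\}\le\ZCP(P,Q;1)\le C\min\{K,\sqrt K\}.
\]
In particular, $K\le C\,\TV(P,Q)$ whenever $\TV(P,Q)\le1/2$.
\end{corollary}

The lower bound on $\ZCP$ extends to all $\eta\ge1$ by monotonicity. The first inequality has
the right order for every value of $D_{1/2}$. For $P=\mathcal N(0,\sigma^2)$ with $\sigma>1$
and $Q=\gamma_1$, the quantities $K=(\sigma^2-1-2\ln\sigma)/2$ and
$e^{2D_{1/2}}-1=(\sigma^2-1)^2/(4\sigma^2)$ agree up to constants.

\subsection{The largest advantage over KL}\label{sec:examples}

One construction shows that both parts of Theorem~\ref{thm:moment} are tight. Let
$\Psi:\R\to\R$ have minimum $0$, with $\Psi(u)-u^2$ and $\kappa u^2-\Psi(u)$ convex. For
$\sigma>0$, let $Q$ have density $e^{-\sigma^2\Psi(\theta/\sigma)}/Z_\sigma$, and let $P$ be
the law of $\sigma\mathcal E$. Then $Q$ has condition number at most $\kappa$, we have
$\sqrt{\pi/\kappa}\le Z_\sigma\le\sqrt\pi$, and
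\[
 \iota(\sigma\mathcal E)=\sigma^2\Psi(\mathcal E)-\mathcal E-\ln\sigma+\ln Z_\sigma .
\]
As $\sigma\to\infty$, $\iota/\sigma^2$ converges to $\Psi(\mathcal E)$ in $L^1$. Therefore
\begin{equation}\label{eq:example}
 K\sim\sigma^2\,\E\Psi(\mathcal E),\qquad
 \frac{\sqrt K}{R}\to\frac{\sqrt{\E\Psi(\mathcal E)}}{\E\sqrt{\Psi(\mathcal E)}} .
\end{equation}
\begin{itemize}
\item \emph{Gaussian prior.} Take $\Psi(u)=(u-a)^2$, where $a\approx0.415$ is the maximizer
in \eqref{eq:cstar}. The limit is $c_\star$.
\item \emph{Ill-conditioned prior.} Take $\Psi(u)=u^2+(\kappa-1)(u-\frac12\ln\kappa)_+^2$.
Then $\E\Psi(\mathcal E)=2+2(\kappa-1)/\sqrt\kappa\ge2\sqrt\kappa$ and
$\E\sqrt{\Psi(\mathcal E)}\le1+\sqrt{(\kappa-1)/\kappa}\le2$. The limit is at least
$\kappa^{1/4}/\sqrt2$.
\end{itemize}

\section{Main results}

The first result applies to a wider class than divergence bounds. It includes bounds that
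are tailored to log-concave posteriors and use the geometry of $\R^d$. We only ask that
adding untouched coordinates does not increase the bound.

\begin{theorem}[KL is optimal at every log-concave posterior]\label{thm:lower}
Fix $n\ge1$ and $\delta\in(0,1/16]$. Let $B(P)\in[0,\infty]$ be defined for log-concave
posteriors in all dimensions, and assume that
\begin{itemize}
\item[(i)] for every dimension, loss and data distribution, with probability at least
$1-\delta$, all log-concave $P$ satisfy $\gap(P)\le B(P)$;
\item[(ii)] $B(\gamma_k\otimes P\otimes\gamma_l)\le B(P)$ for all integers $k,l\ge0$.
\end{itemize}
Then for every $d$ and every log-concave $P$ on $\R^d$,
\[
 B(P)\ge c\,\min\bigg\{1,\sqrt{\frac{\KL(P,\gamma_d)+\ln(1/\delta)}{n}}\bigg\}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. Any valid divergence bound with the standard
Gaussian prior satisfies the assumptions, because appending independent coordinates is a
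Markov kernel.

\begin{remark}
Some assumption like (ii) is needed. Without it, a bound could single out one posterior in
advance, use Hoeffding's inequality there, and equal $1$ elsewhere.
\end{remark}

Next we turn to the exact constant. Fix $\delta\in(0,1)$ and define
\[
 \Gamma(\kappa)=\sup\ \limsup_{n\to\infty}\
 \frac{\sqrt{K_n/(2n)}}{B_n(P^{(n)},Q^{(n)})},\qquad K_n=\KL(P^{(n)},Q^{(n)}).
\]
The supremum is over all valid divergence bounds $(B_n)$ and all sequences of log-concave
posteriors $P^{(n)}$ and priors $Q^{(n)}$ of condition number at most $\kappa$ such that
$K_n\to\infty$ and $K_n/n\to0$. The dimension may vary arbitrarily with $n$.

\begin{theorem}[The largest possible gain]\label{thm:gain}
We have $\Gamma(1)=c_\star$. For every $\kappa\ge1$,
\[
 \kappa^{1/4}/\sqrt2\le\Gamma(\kappa)\le C\kappa^{1/4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gain}. With a Gaussian prior, then, a change of divergence
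can reduce the leading term of \eqref{eq:classical} by about $36.5\%$ and no more.

\subsection{Consequences for other known bounds}

\paragraph{Bernoulli KL and log-wealth inequalities}
\citet{kjwjo} also bound two other quantities by a complexity term $\mathrm{Comp}(P)$. One is
$n$ times the Bernoulli KL divergence between the empirical and true risks of $P$. The other
is $\int\ln W_n^*\dd P$, where $W_n^*(\theta)$ is the wealth of the best constant betting
fraction. By Pinsker's inequality in the first case, and by their inequality
$\ln W_n^*\ge n\Delta_n^2/4$ in the second, $2\sqrt{\mathrm{Comp}(P)/n}$ bounds the gap.
Theorem~\ref{thm:lower} shows that any such complexity term satisfying (ii) is at least
$c\min\{n,K+\ln(1/\delta)\}$ at every log-concave posterior.

\paragraph{Mixtures}
Let $Q$ be Gaussian and $P=\sum_{j=1}^kw_jP_j$ with log-concave components. Since
$\iota\ge\ln(\mathrm dP_j/\mathrm dQ)-\ln(1/w_j)$ and
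$\sum_jw_j\sqrt{\ln(1/w_j)}\le\sqrt{\ln k}$, Theorem~\ref{thm:moment} gives
\[
 \sum_jw_j\sqrt{\KL(P_j,Q)}\le c_\star\big(R(P,Q)+\sqrt{\ln k}\big)+C .
\]
The left side is the complexity obtained by applying \eqref{eq:classical} to each component
and averaging. Moreover $R\le1+C\ZCP(P,Q;1)$ by \eqref{eq:zcplower} below. So, up to constants
and an additive $\sqrt{\ln k}$, the advantage of ZCP on such mixtures is already available
from the classical bound applied componentwise.

\section{Conclusions}

For log-concave posteriors, the room below the KL bound does not grow with the dimension. It
is a factor $c_\star$ for Gaussian priors and a factor of order $\kappa^{1/4}$ for priors with
condition number $\kappa$. The lower bounds concern bounds that hold for all bounded losses
and do not look at the data. They do not restrict gains from Lipschitz losses or from a small
empirical variance.

We have not determined $\Gamma(\kappa)$ exactly for $\kappa>1$. We also do not know whether
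the advantage stays bounded for the product Laplace prior, which has no finite condition
number.

\section{Proof of Theorems~\ref{thm:tail} and~\ref{thm:lower}: the pointwise lower bound}
\label{sec:proof}

\paragraph{Reduction to one dimension.}
Let $Q$ have density $e^{-F}$, with $F$ continuous. A \emph{needle} consists of
\begin{itemize}
\item a random variable $U$ with density $e^{-V}$ on a compact interval $I\ni0$, where $V$ is
continuous and convex, and $V\ge V(0)=0$;
\item a function $g=G-V$ on $I$, where $G(u)=F(\theta_0+uv)+\ell(u)$ for $u\in\R$, with
$\theta_0\in\R^d$, $v\ne0$ and $\ell$ affine.
\end{itemize}
If $Q$ is Gaussian, then $G$ is a quadratic polynomial with positive leading coefficient.

\begin{lemma}\label{lem:needle}
Let $P$ be log-concave. Let $\phi_1,\phi_2:\R\to\R$ be locally bounded and upper
semicontinuous, with $\phi_i(\iota)$ integrable and $\E_P\phi_i(\iota)>0$ for $i=1,2$. Then
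either some $z\in\R$ has $\phi_1(z),\phi_2(z)>0$, or some needle has $\E\phi_i(g(U))>0$ for
$i=1,2$.
\end{lemma}

\begin{proof}
Let $p$ be the density of $P$. By dominated convergence, there is a convex body $\mathcal C$
in the interior of the support of $P$ on which both functions $\phi_i(\iota)p$ have positive
integral. On $\mathcal C$, the density $p$ is positive and continuous, and so $\iota=F+\ln p$
is continuous. Apply Theorem~\ref{thm:fg} to $h_1=\phi_1(\iota)p-\eps$ and
$h_2=\phi_2(\iota)p$, with $\eps>0$ so small that the uniform measure on $\mathcal C$ is
feasible. We obtain $\nu$ with $\int\phi_i(\iota)p\dd\nu>0$ for both $i$.

A point mass gives the first alternative. Otherwise the normalization of $p\dd\nu$ has a
continuous log-concave density on a segment. Parametrize the segment as $\theta_0+uv$ so that
this density has maximum $1$ at $u=0$, and write it as $e^{-V}$. Since $\nu$ is log-affine,
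$\ln p(\theta_0+uv)=\ell(u)-V(u)$ with $\ell$ affine. Thus $\iota=G-V$ on the segment.
\end{proof}

\begin{lemma}\label{lem:basic}
For a needle, put $S(u)=\PP(U\ge u)$. Then:
\begin{itemize}
\item[(N1)] $|u|\le1+V(u)$ on $I$, and $\E V(U)\le1$;
\item[(N2)] $S(u)\le e^{-V(u)}$ and $S(u+h)\le e^{-h}S(u)$ for $0\le u\in I$ and $h\ge0$, and
the mirror statements hold to the left of $0$;
\item[(N3)] $\E|\phi(U)-\phi(0)|\le\E|\phi'(U)|$ for every $C^1$ function $\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
By convexity, $1\ge|u|\int_0^1e^{-xV(u)}\dd x\ge|u|/(1+V(u))$. Convexity also gives
$V(u)\le uV'(u)$, and $\int_IuV'e^{-V}\le1$ by integration by parts. This proves (N1). For
$u,h\ge0$ with $u+h\in I$ we have $V(u+h)\ge V(u)+V(h)$. Integrating $e^{-V(u+h)}$ over $h$
gives $S(u)\le e^{-V(u)}=-S'(u)$, and (N2) follows. Finally,
$\E[|\phi(U)-\phi(0)|;U\ge0]\le\int_0^\infty|\phi'|S\le\E[|\phi'(U)|;U\ge0]$, and likewise on
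the left.
\end{proof}

\paragraph{The tail inequality on a needle.}
Let $Q$ be Gaussian. Fix a needle and absorb $-a$ into $G$. Put $A=\{u\in I:|g(u)|\le s\}$ and
$\alpha=\PP(U\in A)$, and assume $\alpha>0$.

We first bound $G$ on the whole line. Let $A_k=A\cap\{k-1\le V<k\}$ for $k\ge1$, and let
$|A_k|$ be its length. Since $\alpha\le\sum_ke^{1-k}|A_k|$ and $\sum_kk^2e^{1-k}<6$, some $k$
has $|A_k|\ge\alpha k^2/6$. A bounded set of length $w>0$ contains three points at mutual
distances at least $w/3$, as one sees by choosing them greedily from the left. So $A_k$
contains three points at mutual distances at least $\alpha k^2/18$. At these points
$|G|\le s+k\le2sk$, and $|u|\le2k$ by (N1). Lagrange interpolation gives, for all $u\in\R$,
\begin{equation}\label{eq:growth}
 |G(u)|\le3\cdot2sk\cdot\frac{18^2(|u|+2k)^2}{\alpha^2k^4}\le\Lambda(1+|u|)^2,
 \qquad \Lambda=\frac{7776\,s}{\alpha^2}.
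\end{equation}
In particular, the leading coefficient of $G$ is at most $\Lambda$. As $V$ is convex, every
second divided difference of $g$ is at most $\Lambda$.

Put $\lambda=\sqrt{t/\Lambda}$. We claim that
\begin{equation}\label{eq:needletail}
 \PP(g(U)\ge t)\le6(1-\alpha)e^{-\lambda/8}.
\end{equation}
For $\lambda<3$ this follows from $\PP(g(U)\ge t)\le1-\alpha$. Let $\lambda\ge3$, so that
$t\ge9s$, and set $h=\lambda/8$. Suppose that $g$ reaches $t$ on $I\cap[0,\infty)$, and let
$x$ be the first such point. By \eqref{eq:growth}, $x\ge\lambda-1\ge4h$.

The set $A$ cannot meet both $[x-4h,x-3h]$ and $[x-2h,x-h]$. If it did, at $y_1$ and $y_2$
respectively, Newton's interpolation formula would give
\[
 g(x)\le g(y_2)+(x-y_2)\frac{g(y_2)-g(y_1)}{y_2-y_1}+\Lambda(x-y_1)(x-y_2)
 \le5s+8\Lambda h^2=5s+\frac t8<t .
\]
Hence $A$ misses an interval of length $h$ inside $[0,x-h]$. The density of $U$ is
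nonincreasing there, so (N2) yields
\[
 1-\alpha\ge he^{-V(x-h)}\ge hS(x-h)\ge he^hS(x).
\]
Thus $\PP(g(U)\ge t,\,U\ge0)\le S(x)\le\frac83(1-\alpha)e^{-\lambda/8}$. The same argument
applies to the left of $0$, and \eqref{eq:needletail} follows.

\paragraph{Proof of Theorem~\ref{thm:tail}.}
The right side of \eqref{eq:needletail} is $\omega(\alpha)=6(1-\alpha)e^{-c\alpha\sqrt{t/s}}$,
a continuous decreasing function of $\alpha$. Now let $\alpha=P(|\iota-a|\le s)$. The case
$\alpha=0$ is trivial. Suppose that $P(\iota\ge a+t)>\omega(\alpha')$ for some
$0<\alpha'<\alpha$, and apply Lemma~\ref{lem:needle} to
\[
 \phi_1(z)=\one\{|z-a|\le s\}-\alpha',\qquad \phi_2(z)=\one\{z\ge a+t\}-\omega(\alpha').
\]
The first alternative is impossible because $t>s$. The second contradicts
\eqref{eq:needletail}. Letting $\alpha'\uparrow\alpha$ completes the proof.\qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
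Let $\xi$ be the average of $n$ fair bits minus $1/2$. We use the standard estimate
\begin{equation}\label{eq:binomial}
 \PP(\xi\ge\tau(L))\ge e^{-L}\quad\text{for } L\ge2,\qquad
 \tau(L)=\tfrac1{23}\min\{1,\sqrt{L/n}\}.
\end{equation}
To verify it, note that a sum of $m$ random signs is at least $\sqrt m/4$ with probability at
least $(15/16)^2/6>e^{-2}$, by the Paley--Zygmund inequality. Split the sample into
$k=\min\{n,\lfloor L/2\rfloor\}$ blocks of size at least $n/(2k)$. If this event occurs in
every block, then $\xi\ge\sqrt{k/(128n)}\ge\tau(L)$.

First let the loss be a fair bit that does not depend on $\theta$. Then $\gap(P)=\xi$, so (i)
and \eqref{eq:binomial} give $B(P)\ge\tau(\ln\frac1{2\delta})$. It remains to prove
$B(P)\ge c\min\{1,\sqrt{K/n}\}$ when $K$ exceeds a large universal constant.

By \eqref{eq:anti} with $a=0$ and by \eqref{eq:left}, there is a universal $c_1>0$ such that,
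for $s=c_1K$, the set $E=\{\iota>s\}$ has $P(E)\ge3/4$. Also $q=\gamma_d(E)\le e^{-s}$. We now
hide $P$ in one of $M=\lfloor e^s/4\rfloor$ blocks of coordinates, as in pulse-position coding
\citep{verdu}. On $(\R^d)^M$, let $P_j$ be the product measure with $P$ in block $j$ and
$\gamma_d$ in all other blocks. It is log-concave, and $B(P_j)\le B(P)$ by (ii).

Let $E_j$ be the event that block $j$ is the only block that lies in $E$. For $k\ne j$,
\[
 \pi:=P_j(E_j)=P(E)(1-q)^{M-1}\ge\tfrac9{16},\qquad
 \pi':=P_j(E_k)=(1-P(E))\,q\,(1-q)^{M-2}\le\tfrac1{16}.
\]
Let each observation be uniform on $\{0,1\}^M$. Define $f(\theta,x)=x_j$ for $\theta\in E_j$,
and $f=0$ outside these disjoint sets. With independent copies $\xi_1,\dots,\xi_M$ of $\xi$,
\[
 \gap(P_j)=(\pi-\pi')\,\xi_j+\pi'\sum_{k=1}^M\xi_k .
\]
The last sum is nonnegative with probability at least $1/2$. Put $L=\ln(M/2)$, which is at
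least $\max\{2,s/2\}$ for large $K$. By \eqref{eq:binomial},
$\PP(\max_j\xi_j<\tau(L))\le(1-2/M)^M\le e^{-2}$. So with probability at least
$1/2-e^{-2}>\delta$, some $j$ has $\gap(P_j)\ge\tau(L)/2$. By (i), $B(P)\ge\tau(c_1K/2)/2$.\qed

\begin{thebibliography}{99}

\bibitem[Barlow et~al.(1963)]{bmp}
R.~E. Barlow, A.~W. Marshall, and F.~Proschan.
Properties of probability distributions with monotone hazard rate.
\emph{Annals of Mathematical Statistics}, 34, 1963.

\bibitem[Bobkov and Madiman(2011)]{bm}
S.~Bobkov and M.~Madiman.
Concentration of the information in data with log-concave distributions.
\emph{Annals of Probability}, 39, 2011.

\bibitem[Carbery and Wright(2001)]{cw}
A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$.
\emph{Mathematical Research Letters}, 8, 2001.

\bibitem[Chu and Raginsky(2023)]{cr}
Y.~Chu and M.~Raginsky.
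A unified framework for information-theoretic generalization bounds. In \emph{NeurIPS}, 2023.

\bibitem[Fradelizi and Gu\'edon(2004)]{fg}
M.~Fradelizi and O.~Gu\'edon.
The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem.
\emph{Discrete \& Computational Geometry}, 31, 2004.

\bibitem[Hellstr\"om and Durisi(2020)]{hd}
F.~Hellstr\"om and G.~Durisi.
Generalization bounds via information density and conditional information density.
\emph{IEEE Journal on Selected Areas in Information Theory}, 1, 2020.

\bibitem[Jia et~al.(2023)]{jpw}
Z.~Jia, Y.~Polyanskiy, and Y.~Wu.
Entropic characterization of optimal rates for learning Gaussian mixtures. In \emph{COLT}, 2023.

\bibitem[Kuzborskij et~al.(2024)]{kjwjo}
I.~Kuzborskij, K.-S. Jun, Y.~Wu, K.~Jang, and F.~Orabona.
Better-than-KL PAC-Bayes bounds. In \emph{COLT}, 2024. arXiv:2402.09201.

\bibitem[Li and Long(2026)]{lilong}
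X.~Li and J.~Long.
Anytime-valid PAC-Bayes certificates for adaptive test-time scaling. arXiv:2611.21241, 2026.

\bibitem[Livni and Moran(2020)]{lm}
R.~Livni and S.~Moran.
A limitation of the PAC-Bayes framework. In \emph{NeurIPS}, 2020.

\bibitem[Lov\'asz and Simonovits(1993)]{ls}
L.~Lov\'asz and M.~Simonovits.
Random walks in a convex body and an improved volume algorithm.
\emph{Random Structures \& Algorithms}, 4, 1993.

\bibitem[Marsiglietti and Pandey(2021)]{mp}
A.~Marsiglietti and P.~Pandey.
On the equivalence of statistical distances for isotropic convex measures.
arXiv:2112.09009, 2021.

\bibitem[Maurer(2004)]{maurer}
A.~Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

\bibitem[McAllester(1999)]{mcallester}
D.~McAllester. PAC-Bayesian model averaging. In \emph{COLT}, 1999.

\bibitem[Meckes and Meckes(2014)]{mm}
E.~S. Meckes and M.~W. Meckes.
On the equivalence of modes of convergence for log-concave measures.
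In \emph{Geometric Aspects of Functional Analysis}, 2014. arXiv:1312.3094.

\bibitem[Murawski(2022)]{murawski}
D.~Murawski. Comparing moments of real log-concave random variables. arXiv:2211.05210, 2022.

\bibitem[Nazarov et~al.(2003)]{nsv}
F.~Nazarov, M.~Sodin, and A.~Volberg.
The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution
of the values of polynomials, and the distribution of the zeros of random analytic functions.
\emph{St.\ Petersburg Mathematical Journal}, 14, 2003.

\bibitem[Negrea et~al.(2021)]{negrea}
J.~Negrea, B.~Bilodeau, N.~Campolongo, F.~Orabona, and D.~M. Roy.
Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers.
In \emph{NeurIPS}, 2021.

\bibitem[Verd\'u(1990)]{verdu}
S.~Verd\'u. On channel capacity per unit cost.
\emph{IEEE Transactions on Information Theory}, 36, 1990.

\bibitem[Zhang et~al.(2022)]{zcp}
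Z.~Zhang, A.~Cutkosky, and Y.~Paschalidis.
Optimal comparator adaptive online learning with switching cost. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:moment}: the moment inequality}\label{app:moment}

We prove two inequalities on needles and then transfer them to $\R^d$. Expectations of $G$,
$g$ and $V$ are taken at the random point $U$.

\begin{lemma}\label{lem:quad}
If $Q$ is Gaussian, every needle satisfies
$\sqrt{(\E G)_+}\le c_\star\E\sqrt{G_+}+C\sqrt{\E G_-}$.
\end{lemma}

\begin{proof}
Complete the square to write $G(U)=X^2\pm b^2$, where $X$ is an affine image of $U$ and
$b\ge0$. With the plus sign, Jensen's inequality and (F2) give
$\E\sqrt G\ge\sqrt{(\E|X|)^2+b^2}\ge\sqrt{\E G}/c_\star$.

Now let $G=X^2-b^2$ with $b>0$, and put $Y=\sqrt{G_+}$. We distinguish three cases, using a
small universal constant $\eps$ that is fixed in the second case.

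\emph{Case 1: $\PP(|X|\le b)\ge\eps$.} By (F3), $\PP(|G|\le c\eps^2\|G\|_2)\le\eps/2$. Thus
$G_->c\eps^2\|G\|_2$ with probability at least $\eps/2$, and
$\E G\le\|G\|_2\le C\eps^{-3}\E G_-$.

\emph{Case 2: $\PP(|X|\le b)<\eps$, and one of $\PP(X<-b)$, $\PP(X>b)$ is less than $\eps$.}
By symmetry assume that it is the first. The function $y\mapsto\PP(X>\sqrt{y^2+b^2})$ is
log-concave, being a nonincreasing log-concave function of a convex function. So (F1) applies
to $Y$ conditioned on $X>b$, and
\[
 \E[G;X>b]\le\frac{2(\E Y)^2}{1-2\eps}.
\]
By Cauchy--Schwarz and (F3),
$\E[G;X<-b]\le\sqrt\eps\,\|G\|_2\le C\sqrt\eps\,(\E G+2\E G_-)$. As $G\le0$ on $\{|X|\le b\}$,
\[
 (1-C\sqrt\eps)\,\E G\le\frac{2(\E Y)^2}{1-2\eps}+2C\sqrt\eps\,\E G_- .
\]
Since $c_\star^2>2$, we can fix $\eps$ so that this implies
$\E G\le c_\star^2(\E Y)^2+\E G_-$.

\emph{Case 3: $\PP(X<-b)\ge\eps$ and $\PP(X>b)\ge\eps$.} Let $\rho$ be the maximum of the
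density of $X$. By (N2), the density is at least $\eps\rho$ on $[-b,b]$, so
$\E G_-\ge\frac43\eps\rho b^3$. Also $0\le|X|-Y\le\min\{|X|,b^2/|X|\}$, whence
\[
 \E(|X|-Y)^2\le\rho\int_\R\min\{x^2,b^4/x^2\}\dd x=\tfrac83\rho b^3\le\frac2\eps\,\E G_- .
\]
By (F2), $\sqrt{(\E G)_+}\le\|X\|_2\le c_\star\E|X|\le c_\star\E Y+C\sqrt{\E G_-}$.
\end{proof}

\begin{lemma}\label{lem:kappa}
If $Q$ has condition number at most $\kappa$, every needle satisfies
$\E G\le C\sqrt\kappa\,\big(\E\sqrt{|G|}\big)^2$.
\end{lemma}

\begin{proof}
There is $\mu>0$ such that $G(u)-\mu u^2$ and $\kappa\mu u^2-G(u)$ are convex on $\R$. In
particular, $G$ is $C^1$. Let $m=\E\sqrt{|G|}$. By Markov's inequality and (N1), the set
$\{u\in I:|G(u)|\le16m^2,\ V(u)\le4\}$ has probability at least $1/2$ and lies in $[-5,5]$.
The density of $U$ is at most $1$, so the set contains points $u_1<u_2<u_3$ with gaps of at
least $1/6$. The first and second divided differences of $G$ at these points are at most $Cm^2$
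in absolute value. By convexity,
\[
 |G'(u_2)|\le Cm^2,\qquad \mu\le Cm^2 .
\]
Let $T$ be the tangent to $G$ at $u_2$, and put $\phi=G-T\ge0$. Since $\E|U|\le2$, we have
$\E|T|\le Cm^2$, and hence $\E\sqrt\phi\le Cm$.

For all real $u,h$ we have $0\le\phi(u+h)\le\phi(u)+h\phi'(u)+\kappa\mu h^2$. Minimizing over
$h$ gives $|\phi'|\le2\sqrt{\kappa\mu\phi}$. So by (N3),
\[
 \zeta:=\E|\phi(U)-\phi(0)|\le2\sqrt{\kappa\mu}\;\E\sqrt\phi\le C\sqrt\kappa\,m^2 .
\]
With probability at least $1/2$ we have $\phi(U)\le4(\E\sqrt\phi)^2\le Cm^2$. Hence
$\phi(0)\le Cm^2+2\zeta$, and $\E G\le\E|T|+\phi(0)+\zeta\le C\sqrt\kappa\,m^2$.
\end{proof}

\paragraph{Transfer to $\R^d$.}
Put $\psi(z)=\sqrt{z_+}+z_-$. On a needle $g=G-V$ with $V\ge0$ and $\E V\le1$, so
\[
 \E g\le\E G,\quad \E G_-\le\E g_-,\quad \E\sqrt{G_+}\le\E\sqrt{g_+}+1,\quad
 \E\sqrt{|G|}\le\E\psi(g)+2 .
\]
Together with $C\sqrt x\le x+C^2/4$, the two lemmas give
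\begin{equation}\label{eq:transfer}
 \sqrt{(\E g)_+}\le A_1\,\E\psi(g)+A_2 ,
\end{equation}
where $(A_1,A_2)=(c_\star,C)$ in part (a) and $A_1=A_2=C\kappa^{1/4}\ge1$ in part (b). This
also holds when $g$ is a constant.

Let $m>\E_P\psi(\iota)$. If $K>(A_1m+A_2)^2$, then Lemma~\ref{lem:needle} with
$\phi_1=m-\psi$ and $\phi_2(z)=z-(A_1m+A_2)^2$ contradicts \eqref{eq:transfer}. Therefore
$\sqrt K\le A_1\E_P\psi(\iota)+A_2\le A_1(R+1)+A_2$, by \eqref{eq:left}.\qed

\section{Proof of Theorem~\ref{thm:gain}: the largest possible gain}\label{app:gain}

Two auxiliary lemmas translate Theorem~\ref{thm:moment} into a statement about bounds. The
first is the change of measure of \citet{cr} and \citet{kjwjo}, arranged to keep the leading
constant. The second applies the usual independent-coins construction, as in \citet{negrea},
at finitely many levels of $\iota$.

\begin{lemma}\label{lem:upper}
There is a valid divergence bound with $\sqrt{2n}\,B_n(P,Q)\le R+\sqrt{\ln(2/\delta)}+3$.
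\end{lemma}

\begin{proof}
Define $\sqrt{2n}\,B_n=3+\int r\sqrt{\ln(1+r/\delta)}\dd Q$, with $r=\mathrm dP/\mathrm dQ$.
The stated inequality follows from $\ln(1+r/\delta)\le\iota_++\ln(2/\delta)$. The function
$x\sqrt{\ln(1+x)}$ is convex on $[0,\infty)$, since its second derivative has the sign of
$2(2+x)\ln(1+x)-x\ge0$. So $B_n$ is a divergence bound.

If $z>2+\sqrt{\ln(1+r/\delta)}$, then $r\le\delta e^{(z-2)^2}$. Hence for all $z\in\R$ and
$r\ge0$,
\[
 rz\le r\big(2+\sqrt{\ln(1+r/\delta)}\big)+\delta\,\Phi(z),\qquad
 \Phi(z)=ze^{(z-2)^2}\one\{z>2\}.
\]
Let $Z(\theta)=\sqrt{2n}\,\Delta_n(\theta)$. Hoeffding's inequality gives
$\PP(Z(\theta)>j)\le e^{-j^2}$, so $\E\Phi(Z(\theta))\le\sum_{j\ge2}(j+1)e^{(j-1)^2-j^2}\le1$.
By Fubini's theorem and Markov's inequality, $\delta\int\Phi(Z)\dd Q\le1$ with probability at
least $1-\delta$. On this event, integrating the display against $Q$ gives
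$\gap(P)\le B_n(P,Q)$ for all $P\ll Q$.
\end{proof}

\begin{lemma}\label{lem:converse}
Let $(B_n)$ be a valid divergence bound. Along any sequence of pairs $(P,Q)$, indexed by $n$,
with $K\to\infty$ and $K/n\to0$, we have $\sqrt{2n}\,B_n(P,Q)\ge R-o(\sqrt K)$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$ and $J=\lceil\eps^{-2}\rceil$. Assign to $\theta$ the level
$j(\theta)=\min\{J,\lfloor\sqrt{\iota_+(\theta)}/(\eps\sqrt K)\rfloor\}$. Let $w_j$ and $q_j$
be the masses of level $j$ under $P$ and $Q$, and put $L_j=j^2\eps^2K$. Then
$q_j\le e^{-L_j}$ for $j\ge1$, and so $q_0\to1$. Pointwise,
$\sqrt{\iota_+}\le\sqrt{L_{j(\theta)}}+\eps\sqrt K+\eps\iota_+/\sqrt K$. Since
$\E_P\iota_+\le K+1$, for $K\ge1$ we get
\begin{equation}\label{eq:levels}
 \sum_{j=1}^Jw_j\sqrt{L_j}\ge R-3\eps\sqrt K .
\end{equation}

Let $\Theta'$ consist of $J$ disjoint groups, where group $j$ has
$M_j=\lfloor e^{L_j}/J\rfloor$ points. Let $Q'$ give each point of group $j$ the mass
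$1/(JM_j)\ge q_j$. Choose one point $i_j$ in each group. Consider the kernel that sends level
$j\ge1$ to $i_j$ and level $0$ to the distribution $(Q'-\sum_{j\ge1}q_j\delta_{i_j})/q_0$. It
maps $Q$ to $Q'$, and it maps $P$ to
\[
 P_{\mathbf i}=\sum_{j=1}^J\Big(w_j-\frac{w_0q_j}{q_0}\Big)\delta_{i_j}+\frac{w_0}{q_0}\,Q' .
\]
Thus $B_n(P_{\mathbf i},Q')\le B_n(P,Q)$ for every choice $\mathbf i=(i_1,\dots,i_J)$.

Give the points of $\Theta'$ independent fair-bit losses, and let $i_j$ maximize $\Delta_n$ in
group $j$. The moderate deviation principle for the binomial distribution says that
$\ln\PP(\xi\ge\sqrt{L/(2n)})=-(1+o(1))L$ when $L\to\infty$ and $L/n\to0$. As
$\ln M_j\sim L_j$, independence gives $\sqrt{2n}\,\Delta_n(i_j)/\sqrt{L_j}\to1$ in probability
for each $j\le J$. Also, $\gap(Q')$ has mean zero and variance at most $1/(4n)$. So with
probability tending to one,
\[
 \sqrt{2n}\,\gap(P_{\mathbf i})\ge\sum_{j=1}^Jw_j\sqrt{L_j}-\eps\sqrt K .
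\]
For large $n$ this event meets the event on which the bound holds. By \eqref{eq:levels},
$\sqrt{2n}\,B_n(P,Q)\ge R-4\eps\sqrt K$ for all large $n$. Since $\eps$ was arbitrary, the
lemma follows.
\end{proof}

Lemma~\ref{lem:converse} and Theorem~\ref{thm:moment} give $\Gamma(1)\le c_\star$ and
$\Gamma(\kappa)\le C\kappa^{1/4}$. For the reverse inequalities, apply the bound of
Lemma~\ref{lem:upper} to the pairs of Section~\ref{sec:examples} with $\sigma=n^{1/4}$. By
\eqref{eq:example}, $K_n$ has order $\sqrt n$, and $\sqrt{K_n}/R$ tends to $c_\star$ in the
first example and to at least $\kappa^{1/4}/\sqrt2$ in the second.\qed

\section{Other omitted proofs}\label{app:other}

\subsection{Proof of Corollary~\ref{cor:compare}: the R\'enyi and total variation comparisons}

Put $\beta=\E_Pe^{-\iota/2}$ and $H^2=\int(\sqrt r-1)^2\dd Q=2(1-\beta)$. We must show that
$K\le C(\beta^{-4}-1)$.

Suppose first that $H^2\le1/14$. We have
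$P(|\iota|>1)\le H^2/(1-e^{-1/2})^2\le7H^2\le1/2$. So \eqref{eq:integrated} with $a=0$ and
$s=1$ gives $\E_P(\iota-1)_+\le CH^2$. For all $r\ge0$,
\[
 r\ln r-r+1\le C(\sqrt r-1)^2+r(\ln r-1)_+ .
\]
Indeed, the left side is at most $(r-1)^2$ for $r\le e$, and it equals $1+r(\ln r-1)_+$ for
$r>e$. Integrating against $Q$ yields
\begin{equation}\label{eq:hellinger}
 K\le CH^2\qquad\text{whenever } H^2\le1/14 .
\end{equation}
This suffices, since $1-\beta\le\beta^{-4}-1$.

If $H^2>1/14$, then $\beta^{-4}-1\ge c\beta^{-4}$. So it is enough to prove
$\beta\le CK^{-1/4}$ for $K\ge1$. Split $\E_Pe^{-\iota/2}$ into three ranges. The range
$\iota<-\frac12\ln K$ contributes at most $K^{-1/4}$, by Cauchy--Schwarz and \eqref{eq:left}.
The range $\iota>K/2$ contributes at most $e^{-K/4}$. Cover the remaining range by unit
intervals with left endpoints $j-\frac12\ln K\le K/2$, for $j=0,1,\dots$. By \eqref{eq:anti},
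they contribute at most $\sum_{j\ge0}K^{1/4}e^{-j/2}\cdot CK^{-1/2}\le CK^{-1/4}$.

The total variation statement follows from $\beta\ge1-\TV(P,Q)$.\qed

\subsection{Proof of Corollary~\ref{cor:compare}: the ZCP comparison}

The function $z(r)=|r-1|\sqrt{\ln(1+(r-1)^2)}$ is continuous on $[0,\infty)$ and positive for
$r\ne1$. It is asymptotic to $(r-1)^2$ at $1$ and to $r\sqrt{2\ln r}$ at infinity. Therefore
\[
 c\Big((\sqrt r-1)^2+r\sqrt{(\ln r-1)_+}\Big)\le z(r)\le C(r\ln r-r+1).
\]
Integrating against $Q$ shows that every pair $P\ll Q$ satisfies
\begin{equation}\label{eq:zcplower}
 c\max\{H^2,R-1\}\le\ZCP(P,Q;1)\le CK .
\end{equation}
\citet{kjwjo} show that $\ZCP(P,Q;1)\le\sqrt{8\TV K}\le\sqrt{8K}$, which completes the upper
bound. For the lower bound, Theorem~\ref{thm:moment}(a) gives $R-1\ge\sqrt K/2$ once $K$
exceeds a universal constant. Below that constant $H^2\ge cK$, by \eqref{eq:hellinger} if
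$H^2\le1/14$ and trivially otherwise.\qed

\end{document}
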